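\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Id}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{What a finite window of second order statistics\\ determines about a Hawkes process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hawkes process is characterized by its mean rate and its correlation function, but estimation procedures only use that function on a window of lags $(0,A)$. We classify, with no assumption on their support or regularity, the univariate Hawkes kernels compatible with a given window. The answer depends on the essential infimum $m$ of the solution of the Wiener-Hopf equation restricted to the window. Let $n_A$ be the integral of this solution. If $m<0$, no kernel is compatible. If $m>0$, the tail of the kernel can be any sufficiently small function, and the possible branching ratios fill $[n_A,1)$. If $m=0$, the window determines the correlations beyond its own edge, up to the end of the kernel's support. The compatible kernels then form a single arc, possibly a point. They all have compact support, and their branching ratios satisfy the sharp bound $n\le\sqrt{n_A(2-n_A)}$. It follows that a kernel is characterized among all Hawkes kernels by any window longer than its support. It also follows that an echo of width $\theta$ is characterized among delayed kernels by any window longer than $2\theta$, however long its delay. For multivariate processes we give a sufficient condition for the windowed solution to be exact, and we show that the univariate classification fails in dimension two.
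\end{abstract}

\section{Introduction}

In a Hawkes process \cite{H1,H2}, each event raises the rate of later events by an amount $\phi(t)\ge0$, where $t$ is the elapsed time. The integral $n$ of the kernel $\phi$, called the branching ratio, is the proportion of events that are triggered by earlier ones. Whether it is close to the critical value $1$ in financial markets has been much debated \cite{FS,HBB,HB}, and the estimates depend strongly on the range of lags that is taken into account.

Bacry and Muzy \cite{BM} proved that the kernel is the only causal integrable solution of a Wiener-Hopf equation built on the normalized correlation function $g$, and they derived a non-parametric estimator from this fact. Their theorem uses $g$ at all lags. Their algorithm uses $g$ up to some lag $A$, and is justified by assuming that the kernel is supported in $[0,A]$. Yet the kernels they find in data are power laws, which do not vanish at the edge of the window. Later work has widened the window \cite{BJM}, treated the cut-off as an approximation error \cite{Kir,EDD}, or worked in a class of kernels fixed in advance \cite{DK,HM}.

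In this paper we keep $A$ fixed and ask: \emph{which Hawkes processes have a prescribed correlation function on $(0,A)$?} Without the sign constraint on $\phi$, this is a classical extension problem, and the window of a Hawkes process always has an infinite-dimensional family of extensions \cite{DG}. To our knowledge, the problem with the constraint $\phi\ge0$ has not been considered.

We solve it for univariate processes (Theorem \ref{main}). The solution of the windowed equation is itself a compatible Hawkes kernel, and it has the smallest branching ratio among them. When it is bounded away from zero, every larger branching ratio below $1$ is possible. When it touches zero, even at one point, the situation is rigid. The zero forces two gaps in every compatible kernel that extends beyond the window, and these gaps yield a convolution equation which continues $g$ past $A$. At most one real parameter remains free, and the window alone gives an explicit distance from criticality.

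Section \ref{sec:frame} sets the notation and solves the windowed equation. The classification is obtained in Section \ref{sec:class}. Its consequences for the choice of $A$ are drawn in Section \ref{sec:window}, and Section \ref{sec:multi} deals with multivariate processes. We compare our results with earlier ones in Section \ref{sec:link} and conclude in Section \ref{sec:concl}. The longer proofs are in the appendices.

\section{Hawkes processes and their second order statistics on a finite window}
\label{sec:frame}

\subsection{The framework}

Functions are extended by zero to $\R$ and identified with measures, and relations between them hold almost everywhere. We write $\star$ for convolution, $\delta$ for the Dirac mass at $0$, $\tilde f(t)=f(-t)$, and $\|f\|$ for the $L^1$ (or total variation) norm. The convolution of two nonnegative integrable functions is defined everywhere, with values in $[0,\infty]$. It is lower semicontinuous, since truncating one factor writes it as an increasing limit of continuous functions.

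Let $\cH$ be the set of \emph{Hawkes kernels}, i.e., of functions $\phi\ge0$ on $(0,\infty)$ with $n(\phi)=\|\phi\|<1$. The \emph{memory} of $\phi$ is $L(\phi)=\sup\supp\phi\in[0,\infty]$, with $L(0)=0$. Given $\mu>0$, the stationary process with intensity $\lambda_t=\mu+\int_{(-\infty,t)}\phi(t-s)\,dN_s$ has mean rate $\Lambda=\mu/(1-n(\phi))$. Its covariance measure is $\Lambda(\delta+g_\phi)$, where \cite{H1,BM}
\begin{equation}
\label{g}
\delta+g_\phi=(\delta+\psi)\star(\delta+\tilde\psi),\qquad \psi=\sum_{k\ge1}\phi^{\star k}.
\end{equation}
The function $g_\phi$ is even, nonnegative and integrable, and $\phi\mapsto g_\phi$ is continuous for the $L^1$ norm. Since $(\delta-\phi)\star(\delta+\psi)=\delta$, it satisfies the Wiener-Hopf equation
\begin{equation}
\label{wh}
g_\phi(t)=\phi(t)+\phi\star g_\phi(t),\qquad t>0 .
\end{equation}

Fix $A>0$. A \emph{window} is a nonnegative function $\gamma\in L^1(0,A)$, and the object of this paper is the set of compatible kernels
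\[
\cS(\gamma)=\{\phi\in\cH:\ g_\phi=\gamma\text{ on }(0,A)\}.
\]
The mean rate adds no constraint, since it can be matched through $\mu$. The \emph{windowed equation}, which is the one discretized in \cite{BM}, has unknown $\chi\in L^1(0,A)$ and reads
\begin{equation}
\label{W}
\gamma(t)=\chi(t)+\int_0^A\chi(s)\,\gamma(|t-s|)\,ds,\qquad 0<t<A .
\end{equation}
The following facts are proved in Appendix \ref{app:lin}.

\begin{lemma}
\label{lin}
(a) If $\cS(\gamma)\neq\emptyset$, then \eqref{W} has at most one solution.
(b) If $\chi\ge0$ solves \eqref{W}, then $\|\chi\|<1$ and $\chi\in\cS(\gamma)$.
\end{lemma}

\subsection{Solving the windowed equation}

Let $\phi\in\cH$, $n=n(\phi)$ and $g=g_\phi$. The operator
\[
T_\phi x=\phi\star(x1_{(-\infty,0)})+\tilde\phi\star(x1_{(A,\infty)})
\]
preserves positivity and has norm at most $n$ on $L^1(\R)$. It describes a killed random walk with step density $\phi$, which always jumps towards $(0,A)$ and stops when it lands there. Set $w=\sum_{k\ge0}T_\phi^k\phi$, and call $v$, $\phi_A$ and $u$ the restrictions of $w$ to $(-\infty,0)$, $(0,A)$ and $(A,\infty)$. These functions are nonnegative, and
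\begin{equation}
\label{walk}
v+\phi_A+u=\phi+\phi\star v+\tilde\phi\star u .
\end{equation}
With $\alpha=\delta+v$, $B=\delta-\phi$ and $B_A=\delta-\phi_A$, this becomes
\begin{equation}
\label{down}
B_A=\alpha\star B+u\star\tilde B .
\end{equation}
Convolving with \eqref{g} gives
\begin{equation}
\label{res}
B_A\star(\delta+g)=\alpha\star(\delta+\tilde\psi)+u\star(\delta+\psi).
\end{equation}
The right hand side vanishes on $(0,A)$, so $\phi_A$ solves \eqref{W} for $\gamma=g1_{(0,A)}$. We write $\phi_r$ for the kernel obtained in the same way from a window of length $r$, and $n_r=n(\phi_r)$.

\begin{proposition}
\label{trunc}
The function $\phi_A$ is the only solution of \eqref{W} for $\gamma=g1_{(0,A)}$, and it belongs to $\cS(\gamma)$. It satisfies $\phi_A\ge\phi$ on $(0,A)$, and
\begin{equation}
\label{mass}
1-n_A=(1-n)(1+\|u\|+\|v\|),\qquad \|\phi-\phi_A\|\le\frac{2(n-n_A)}{1-n}.
\end{equation}
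Moreover $(\phi_r)_A=\phi_A$ for $r\ge A$, $\phi_r=\phi$ for $r\ge L(\phi)$, and $r\mapsto\phi_r$ is continuous in $L^1$.
\end{proposition}

\begin{proof}
The first sentence follows from Lemma \ref{lin}. Equation \eqref{walk} gives $\phi_A\ge\phi$ on $(0,A)$ and $u\ge\phi$ on $(A,\infty)$. Taking total masses in \eqref{down} gives the identity in \eqref{mass}. Hence $n_A\le n$ and
\[
\|\phi-\phi_A\|=n_A-n+2\int_A^\infty\phi\le2\|u\|\le\frac{2(n-n_A)}{1-n}.
\]
The relations $(\phi_r)_A=\phi_A$ and $\phi_r=\phi$ follow from uniqueness and \eqref{wh}. Finally, $T_\phi$ is strongly continuous in the window length, and the series defining $w$ converges uniformly in that length.
\end{proof}

In particular, two kernels $\phi,\phi'$ have the same window if and only if $\phi_A=\phi'_A$.

We will need to invert \eqref{down}. Combining it with its reflection yields
\[
\tilde\alpha\star B_A-u\star\tilde B_A=(\alpha\star\tilde\alpha-u\star\tilde u)\star B .
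\]
The left hand side is supported in $[0,\infty)$. Convolving with $\delta+\psi$ shows that $\alpha\star\tilde\alpha-u\star\tilde u$ is supported there too. This measure is even, and it is the sum of $\delta$ and an integrable function. Therefore
\begin{equation}
\label{det}
\alpha\star\tilde\alpha-u\star\tilde u=\delta,\qquad B=\tilde\alpha\star B_A-u\star\tilde B_A .
\end{equation}

\section{Characterization of the kernels compatible with a window}
\label{sec:class}

\subsection{Zeros of the windowed kernel}

We say that $z\in[0,A]$ is a \emph{zero} of a function $\chi\ge0$ on $(0,A)$ if the essential infimum of $\chi$ on $(z-\epsilon,z+\epsilon)\cap(0,A)$ is $0$ for every $\epsilon>0$. The zeros form a closed set. By compactness, this set is nonempty exactly when $\operatorname{ess\,inf}_{(0,A)}\chi=0$.

If the memory exceeds the window, the walk described above visits the whole of its possible range outside $(0,A)$. It can then avoid a point of the window only if $\phi$ has gaps. The precise statement is proved in Appendix \ref{app:gap}.

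\begin{lemma}
\label{gap}
Let $\phi\in\cH$, $L=L(\phi)>A$ and $\ell=L-A\in(0,\infty]$. The function $u$ is positive on $(A,L)$, the function $v$ is positive on $(-\ell,0)$, and each vanishes elsewhere. If $z$ is a zero of $\phi_A$, then $L<\infty$, $0<z<A$ and
\begin{equation}
\label{gaps}
\phi=0\quad\text{on }(z,z+\ell)\cup(A-z,L-z).
\end{equation}
\end{lemma}

Applying the lemma to a window of length $r<L$ shows that $\phi_r$ is bounded away from zero near $0$ and near $r$. Thus $L(\phi_r)=r$, and \eqref{mass} applied to $\phi_r$ gives $n_A<n_r$ for $A<r$. We obtain:

\begin{cor}
\label{mono}
The function $r\mapsto n_r$ is continuous, strictly increasing on $(0,L(\phi))$, and equal to $n(\phi)$ for $r\ge L(\phi)$.
\end{cor}

\subsection{Continuation of the correlation function beyond the window}

The gaps \eqref{gaps} have the same length as the supports of $\alpha$ and $u$. Because of this, equation \eqref{down} splits into pieces that do not overlap, and the pieces can be inverted by means of \eqref{det}. This is done in Appendix \ref{app:cont} and leads to the following result.

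\begin{proposition}
\label{cont}
Let $\phi\in\cH$ with $L=L(\phi)>A$. Suppose that $\phi_A$ has a zero, and let $z$ be the smallest one. Set
\[
P_A=\delta-\phi_A1_{(0,z)},\qquad q_A=\phi_A1_{(A-z,A)},\qquad W=\tilde P_A\star B_A+q_A\star\tilde B_A ,
\]
and let $R=(g-\phi_A\star g)1_{(A,\infty)}$ be the residual of the Wiener-Hopf equation outside the window. Then $\inf\supp W=-z$ and
\begin{equation}
\label{volterra}
R\star W=-q_A\quad\text{on }(-\infty,L-z).
\end{equation}
Moreover, $n^2+(1-n_A)^2\le1$.
\end{proposition}

In \eqref{volterra}, both $W$ and $q_A$ are computed from the window. To see that the equation determines $R$ up to $L$, we use Titchmarsh's convolution theorem. It states that
\[
\inf\supp(f_1\star f_2)=\inf\supp f_1+\inf\supp f_2
\]
for nonzero finite measures whose supports are bounded below. (See \cite[Thm.~4.3.3]{Hor} for compact supports. The general case follows by truncation.)

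\begin{cor}
\label{order}
Let $\phi,\phi'\in\cH$ with $A<L(\phi)\le L(\phi')$. If $\phi_A=\phi'_A$ and this function has a zero, then $\phi=\phi'_{L(\phi)}$.
\end{cor}

\begin{proof}
Let $L=L(\phi)$, which is finite by Lemma \ref{gap}. By \eqref{volterra}, $(R-R')\star W$ vanishes on $(-\infty,L-z)$. By Titchmarsh's theorem, $R=R'$ on $(-\infty,L)$. Since $g=g'$ on $(0,A)$, we have $R-R'=B_A\star d$ with $d=(g-g')1_{(A,\infty)}$. As $B_A$ has a causal inverse, $d$ vanishes on $(-\infty,L)$. Thus $g=g'$ on $(0,L)$, and $\phi=\phi_L=\phi'_L$.
\end{proof}

\subsection{The classification}

We can now state the main result.

\begin{theorem}
\label{main}
Let $\gamma\in L^1(0,A)$ be nonnegative. The set $\cS(\gamma)$ is nonempty if and only if \eqref{W} has a solution $\chi\ge0$. In that case $\chi$ is the only solution, it belongs to $\cS(\gamma)$, and every $\phi\in\cS(\gamma)$ satisfies $\phi\le\chi$ on $(0,A)$. Let $n_A=\|\chi\|$ and $m=\operatorname{ess\,inf}_{(0,A)}\chi$.
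\begin{itemize}
\item[(i)] If $m>0$, the set of branching ratios of the elements of $\cS(\gamma)$ is $[n_A,1)$. Furthermore, every function $h\ge0$ on $(A,\infty)$ such that
\begin{equation}
\label{small}
\|h\|<1-n_A,\qquad \|h\|_\infty\le\frac m{20}\,(1-n_A-\|h\|)^3
\end{equation}
is the restriction to $(A,\infty)$ of exactly one element of $\cS(\gamma)$.
\item[(ii)] If $m=0$, there is a compactly supported $\phi^*\in\cH$ such that, with $L^*=\max(A,L(\phi^*))$,
\[
\cS(\gamma)=\{\phi^*_r:\ A\le r\le L^*\}.
\]
The branching ratio is a bijection from $\cS(\gamma)$ onto an interval $[n_A,n^*]$, and
\begin{equation}
\label{circle}
n^*\le\sqrt{n_A(2-n_A)}<1 .
\end{equation}
If $0$ or $A$ is a zero of $\chi$, then $\cS(\gamma)=\{\chi\}$.
\end{itemize}
\end{theorem}

\begin{proof}
The assertions preceding (i) follow from Lemma \ref{lin} and Proposition \ref{trunc}. These also show that $\cS(\gamma)=\{\phi\in\cH:\phi_A=\chi\}$, that $n(\phi)\ge n_A$ on this set, and that $\chi$ is its only element with memory at most $A$. Part (i) is proved in Appendix \ref{app:free}.

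Suppose $m=0$. By Lemma \ref{gap}, every element of $\cS(\gamma)$ has finite memory, and $\cS(\gamma)=\{\chi\}$ if $0$ or $A$ is a zero. Let $n^*$ be the supremum of the branching ratios on $\cS(\gamma)$. Proposition \ref{cont} gives \eqref{circle}, the bound being trivial for $\chi$ itself.

By Corollary \ref{order}, any two elements of $\cS(\gamma)$ can be named $\phi,\phi'$ in such a way that $\phi=\phi'_r$ for some $r\ge A$. (If one of them is $\chi$, take $r=A$.) Hence, by \eqref{mass},
\begin{equation}
\label{lip}
\|\phi-\phi'\|\le\frac{2\,|n(\phi)-n(\phi')|}{1-n^*}\qquad\text{for all }\phi,\phi'\in\cS(\gamma).
\end{equation}
So the branching ratio is injective on $\cS(\gamma)$, and any sequence in $\cS(\gamma)$ along which it tends to $n^*$ is Cauchy in $L^1$. The limit $\phi^*$ of such a sequence lies in $\cH$, and then in $\cS(\gamma)$ by continuity of $\phi\mapsto g_\phi$. In particular its memory is finite.

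Let $\phi\in\cS(\gamma)$. Either $\phi=\phi^*_r$ or $\phi^*=\phi_r$ for some $r\ge A$. In the second case $n(\phi)\ge n^*$, so $\phi=\phi^*$ by \eqref{lip}. Conversely, every $\phi^*_r$ with $r\ge A$ lies in $\cS(\gamma)$. The branching ratios fill $[n_A,n^*]$ by Corollary \ref{mono}.
\end{proof}

\section{Selection of the window length $A$}
\label{sec:window}

\subsection{Three regimes}

We now fix the process and let $A$ vary. If $\phi$ has memory $0<L<\infty$, let $\Gamma$ be the largest length of an open subinterval of $(0,L)$ on which both $\phi(t)$ and $\phi(L-t)$ vanish. Set $\Gamma=0$ if there is no such interval or if $L=\infty$.

\begin{cor}
\label{regimes}
Let $\phi\in\cH$ be nonzero and let $\gamma=g_\phi1_{(0,A)}$.
\begin{itemize}
\item[(a)] If $A<L-\Gamma$, case (i) of Theorem \ref{main} holds.
\item[(b)] If $A>L-\Gamma$, case (ii) holds. Thus $\phi$ is determined by $\gamma$ and the number $n(\phi)$. The arc $\cS(\gamma)$ has more than one point when $A<L$.
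\item[(c)] If $A>L$, then $\cS(\gamma)=\{\phi\}$.
\end{itemize}
\end{cor}

\begin{proof}
If $A>L$, then $A$ is a zero of $\phi_A=\phi$, which gives (c). If $A=L$ and $\Gamma>0$, then $\phi_A=\phi$ has a zero. Now let $A<L$ and $\ell=L-A$. If $\phi_A$ has a zero $z$, then $L<\infty$, and \eqref{gaps} says that $\phi(t)$ and $\phi(L-t)$ vanish on $(z,z+\ell)$. Hence $\ell\le\Gamma$, which proves (a). Conversely, suppose that both vanish on $(t_0,t_0+\Gamma)$ and that $\ell<\Gamma$. Given the supports of $u$ and $v$, the three terms on the right of \eqref{walk} vanish on $(t_0,t_0+\Gamma-\ell)\subset(0,A)$. This proves (b).
\end{proof}

In (c), the competing kernels are allowed to have arbitrarily long memory. The assumption that the kernel is supported in the window can therefore be verified from the windowed solution: if it vanishes near $A$, there is no later excitation, however remote. Similarly, by Corollary \ref{mono}, the curve $A\mapsto n_A$ has no intermediate plateau. If two window lengths give the same value, the shorter one already gives the true kernel.

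The power-law kernels fitted to market orders in \cite{BM} are bounded away from zero on their windows. If they are taken at face value, case (i) applies. Their integral is then a valid lower bound for the branching ratio, and the same window is also compatible with processes arbitrarily close to criticality.

\subsection{An example: the delayed echo}

Call a kernel \emph{delayed} if it vanishes on a neighbourhood of $0$.

\begin{cor}
\label{echo}
Let $\phi\in\cH$ be nonzero and supported in $[\tau,\tau+\theta]$, with $\tau>0$. If $A>2\theta$, then $\phi$ is the only delayed Hawkes kernel whose correlation function equals $g_\phi$ on $(0,A)$.
\end{cor}

\begin{proof}
Both $\phi(t)$ and $\phi(L-t)$ vanish for $L-\tau<t<\tau$. Hence $\Gamma\ge2\tau-L$ and $L-\Gamma\le2(L-\tau)\le2\theta$, so case (ii) holds. For $r<L(\phi^*)$, the kernel $\phi^*_r$ is bounded away from zero near $0$. So a delayed element of $\cS(\gamma)$ must equal $\phi^*$.
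\end{proof}

For instance, a kernel supported in $[1000,1001]$ is determined among delayed kernels, together with its position, by the correlations at lags less than $3$.

The same example shows that \eqref{circle} is sharp. Fix a kernel $f\in\cH$ supported in $[0,\theta]$, with $\|f\|=n>0$, and take $\phi=f(\cdot-\tau)$ with $2\theta<A<\tau$. Then $\phi\star\alpha$ is supported in $[A-\theta,\infty)$ and $\tilde\phi\star u$ in $(-\infty,\theta]$. By \eqref{walk},
\[
u=(\phi\star\alpha)1_{(A,\infty)},\qquad v=(\tilde\phi\star u)1_{(-\infty,0)} .
\]
Iterating gives $v\le\sum_{k\ge1}(f\star\tilde f)^{\star k}$, an integrable function that does not depend on $\tau$. With $a=\|\alpha\|$ and $b=\|u\|$, it follows that $a$ is bounded and that $0\le na-b\le\int_{-\infty}^{A-\tau}v\to0$ as $\tau\to\infty$. Since $a^2-b^2=1$ by \eqref{det}, we get $a\to(1-n^2)^{-1/2}$ and
\[
1-n_A=(1-n)(a+b)\longrightarrow\sqrt{1-n^2}.
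\]
Thus equality in \eqref{circle} is approached for every value of $n$.

\section{The multivariate case}
\label{sec:multi}

Consider a $D\times D$ matrix $\Phi$ of nonnegative causal kernels whose matrix of integrals has spectral radius less than $1$, and positive baselines $\mu^i$. Let $\Sigma$ be the diagonal matrix of mean rates $\Lambda^i$ and let $\Psi=\sum_{k\ge1}\Phi^{\star k}$. The matrix $g$ is given by \cite{BM}
\begin{equation}
\label{C}
C:=(\delta\Id+g)\Sigma=(\delta\Id+\Psi)\star\Sigma(\delta\Id+\tilde\Psi^T).
\end{equation}
The windowed system, for a matrix $X$ with entries in $L^1(0,A)$, is
\begin{equation}
\label{WD}
g(t)=X(t)+X\star g(t),\qquad0<t<A .
\end{equation}
It involves $g$ on $(-A,A)$ only. A zero at lag $0$ still guarantees exactness, one row at a time.

\begin{proposition}
\label{row}
Suppose that $g$ is bounded on $(-A,A)$ and that $X$ solves \eqref{WD}. If $\operatorname{ess\,lim\,inf}_{t\downarrow0}X^{ii}(t)\le0$, then $\phi^{ij}=X^{ij}$ on $(0,\infty)$ for all $j$.
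\end{proposition}

Hence a network with bounded kernels supported in $[0,A]$, and with delayed or no self-excitation, is determined among all Hawkes networks of the same dimension by its mean rates and its window. This covers the circular network simulated in \cite{BM}. On the other hand, the lower bound on the branching ratio, the positivity of the windowed solution and Corollary \ref{regimes}(c) all fail for $D=2$.

\begin{proposition}
\label{counter}
Let $A>0$ and $D=2$.
\begin{itemize}
\item[(a)] There are processes of spectral radius $0$ for which \eqref{WD} is solved by a nonnegative kernel matrix of spectral radius arbitrarily close to $1$.
\item[(b)] There are processes for which \eqref{WD} has no nonnegative solution.
\item[(c)] Let $N^1$ be a Poisson process, and let $N^2$ be an independent Hawkes process whose kernel is bounded away from zero near $0$. There is a different bivariate Hawkes process with the same mean rates and the same $g$ on $(-A,A)$.
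\end{itemize}
\end{proposition}

Both propositions are proved in Appendix \ref{app:multi}.

\section{Link with other approaches}
\label{sec:link}

Extending a covariance known on an interval is Krein's extension problem. For covariances of the form $\delta+g$ it is treated by Dym and Gohberg \cite{DG}, and $g_{\phi_A}$ is the maximum entropy extension. The relations \eqref{down} and \eqref{det} are a form of the transfer matrix identities of Krein systems \cite{Den}. In that theory the window of a Hawkes process is never degenerate. Indeed the Fourier transform of $\delta+g$ is at least $1/4$, so every even perturbation of $g$ with $L^1$ norm less than $1/4$ is again a covariance. The rigidity in Theorem \ref{main}(ii) is thus entirely due to the sign constraint on $\phi$.

The series defining $w$ is a continuous-time counterpart of the expansion of finite predictor coefficients by Inoue and Kasahara \cite{IK}, which rests on alternating projections. In discrete time, the inequality $\phi_A\ge\phi$ can be read from their formula, or from the Durbin-Levinson recursion run backwards. Proposition \ref{trunc} should therefore be regarded as an adaptation of known ideas. Our contribution is the converse problem, and in particular Lemma \ref{gap}, Proposition \ref{cont} and the two cases of Theorem \ref{main}. The identity behind Proposition \ref{row} is an analogue of the classical relation between the error of a linear filter and its gain at lag zero \cite{Kai}.

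Hardiman and Bouchaud \cite{HB} approximate the branching ratio by $\bar n=1-(\Lambda A/\mathrm{Var}\,N(0,A])^{1/2}$ and observe that $\bar n\le n$. This quantity depends only on $\gamma$. Applying their inequality to the kernel $\phi_A$ gives $\bar n\le n_A\le n$. By the same argument, $n_A$ dominates every valid lower bound that can be computed from the window.

Statistical inference on $n$ under long memory is studied in \cite{HM} for completely monotone kernels, and estimating equations for kernels of compact memory are studied in \cite{DK}. Those works concern sampling error within a given class. Theorem \ref{main} describes the uncertainty that remains, in the class of all Hawkes kernels, when there is no sampling error.

\section{Conclusion and prospects}
\label{sec:concl}

The set of univariate Hawkes kernels compatible with a finite window is empty, a point, an arc, or an infinite-dimensional family that approaches criticality. The sign of the essential infimum of the windowed solution separates the first case, the two middle ones and the last.

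All our statements concern exact correlation functions. Equation \eqref{volterra} is of the first kind, so recovering a remote echo from an estimated window should be very ill-conditioned, and we have not quantified this. Other open questions are whether a small positive $m$ gives a useful bound on $n$ under shape constraints, and what the classification becomes for marked or multivariate processes.

\appendices

\section{Proof of Lemma \ref{lin}}
\label{app:lin}

We begin with a regularity remark. Suppose that $x\in L^1(0,A)$ satisfies
\[
|x(t)|\le\int_0^A\big(k(t-s)+k(t+s)\big)\,|x(s)|\,ds
\]
for some nonnegative $k\in L^1(\R)$. Then $x$ is bounded. Indeed, write $k=k_1+k_2$ with $k_1,k_2\ge0$, $\|k_1\|<1/2$ and $k_2$ bounded. Then $|x|\le c+K_1|x|$ for a constant $c$, where the positive operator $K_1$ associated with $k_1$ has norm less than $1$ on both $L^1$ and $L^\infty$. Iterating this inequality proves the remark.

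(a) Let $\phi\in\cS(\gamma)$. The difference $x$ of two solutions satisfies $x+x\star g_\phi=0$ on $(0,A)$, so it is bounded. Multiply by $x$ and integrate. By \eqref{g} and Plancherel's formula, $\int|\hat x(\omega)|^2\,|1-\hat\phi(\omega)|^{-2}\,d\omega=0$, where the hat denotes the Fourier transform. Hence $x=0$.

(b) Let $\nu=\|\chi\|$ and $F(t)=\int_t^\infty\chi$ for $t\ge0$. (This weight is the invariant density of the reflected random walk \cite{Fel}.) For $x\ge0$, differentiating $s\mapsto F(s)F(s+x)$ gives
\[
\int_0^\infty\big(F(s+x)\chi(s)+F(s)\chi(s+x)\big)\,ds=\nu F(x).
\]
Multiplying \eqref{W} by $F$ and integrating, we get $\int F\gamma=\nu^2/2+\nu\int F\gamma$. Since $0\le\int F\gamma<\infty$, this forces $\nu<1$, so $\chi\in\cH$. By \eqref{wh} and evenness, $g_\chi$ satisfies \eqref{W} in place of $\gamma$. On $(0,A)$, the difference $d=\gamma-g_\chi$ therefore satisfies
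\[
d(t)=\int_0^A\chi(s)\,d(|t-s|)\,ds=\int_0^A\big(\chi(t-s)+\chi(t+s)\big)\,d(s)\,ds .
\]
It is bounded by the remark, and then $\|d\|_\infty\le\nu\|d\|_\infty$. So $d=0$.

\section{Proof of Lemma \ref{gap}}
\label{app:gap}

The operator $T_\phi$ preserves the set of functions that vanish outside $(-\ell,L)$, so $w$ vanishes outside this interval.

To prove positivity, fix $r\in(A,L)$ and set $h=\phi1_{(r,\infty)}\neq0$ and $I=(A-r,0)$. The function $h\star(\delta+v1_I)$ vanishes outside $(A,\infty)$. Using \eqref{walk} twice, we get $u\ge h\star(\delta+v1_I)$ and then
\[
v\ge k\star(\delta+v1_I)\quad\text{on }(-\infty,0),\qquad k=h\star\tilde h .
\]
Since $k$ is lower semicontinuous and $k(0)>0$, it is positive on some interval $(-\epsilon,\epsilon)$. The last inequality shows that $v>0$ on $(-\epsilon,0)$. It also shows that if $v>0$ on $I\cap(-j\epsilon,0)$, then $v>0$ on $I\cap(-(j+1)\epsilon,0)$. Hence $v>0$ on $I$, and letting $r\uparrow L$ gives $v>0$ on $(-\ell,0)$. For $t\in(A,L)$ we then have
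\[
u(t)\ge\int_t^L\phi(s)\,v(t-s)\,ds>0 .
\]

Now let $z$ be a zero of $\phi_A$. By \eqref{walk}, $\phi_A$ dominates on $(0,A)$ the lower semicontinuous function
\[
G(t)=\int_0^\infty\phi(s)\big(v(t-s)+u(t+s)\big)\,ds .
\]
If $G(z)$ were positive, $\phi_A$ would be bounded away from zero near $z$. So $G(z)=0$, and the positivity of $u$ and $v$ gives \eqref{gaps}. If $L=\infty$, $z=0$ or $z=A$, then \eqref{gaps} implies $\phi=0$ on $(A,L)$, which contradicts the definition of $L$.

\section{Proof of Proposition \ref{cont}}
\label{app:cont}

By Lemma \ref{gap}, $\ell=L-A$ is finite and $0<z<A$. Put $y=A-z$, so that $\phi$ vanishes on $(z,z+\ell)$ and on $(y,y+\ell)$. Define
\[
P=\delta-\phi1_{(0,z)},\qquad q=\phi1_{(y+\ell,L)} .
\]
Then $B=P+U=V-q$, where $U$ is supported in $[z+\ell,L]$ and $V$ in $[0,y]$. Recall that $\alpha$ is supported in $[-\ell,0]$ and $u$ in $[A,L]$.

\medskip\noindent
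\textbf{Splitting.} Equation \eqref{down} can be written in two ways:
\begin{align*}
B_A&=(\alpha\star V+u\star\tilde U)+(u\star\tilde P-\alpha\star q)\\
&=(\alpha\star P-u\star\tilde q)+(\alpha\star U+u\star\tilde V).
\end{align*}
In the first line, the two brackets are supported in $(-\infty,y]$ and $[y,\infty)$ respectively. In the second line, they are supported in $(-\infty,z]$ and $[z,\infty)$. None of them has an atom away from $0$. Restricting the first line to $(y,\infty)$ and the second to $(-\infty,z)$, we find
\[
q_A=\alpha\star q-u\star\tilde P,\qquad P_A=\alpha\star P-u\star\tilde q .
\]
Together with their reflections and the first identity in \eqref{det}, these relations give
\begin{equation}
\label{up}
q=\tilde\alpha\star q_A+u\star\tilde P_A,\qquad P=\tilde\alpha\star P_A+u\star\tilde q_A .
\end{equation}

\medskip\noindent
\textbf{The convolution equation.} The first identity in \eqref{up} and the second in \eqref{det} yield
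\[
q\star B_A-q_A\star B=u\star W .
\]
Restricting \eqref{res} to $(A,\infty)$ shows that $R=u\star(\delta+\psi)$. Convolving the last display with $\delta+\psi$ therefore gives
\[
R\star W=q\star B_A\star(\delta+\psi)-q_A .
\]
The first term on the right is supported in $[y+\ell,\infty)=[L-z,\infty)$. This proves \eqref{volterra}.

\medskip\noindent
\textbf{The support of $W$.} Let $p=\phi_A1_{(0,z)}$. On $(-\infty,0)$ we have
\[
W=-\tilde p+\tilde p\star\phi_A-q_A\star\tilde\phi_A ,
\]
and each term vanishes on $(-\infty,-z)$. For $0<\epsilon<z$, dropping the last term gives
\[
\int_{-z}^{-z+\epsilon}W\le-(1-n_A)\int_{z-\epsilon}^z\phi_A .
\]
The right hand side is negative, because $\phi_A$ has no zero in $(0,z)$. Hence $\inf\supp W=-z$.

\medskip\noindent
\textbf{The bound on $n$.} Let $a=\|\alpha\|$ and $b=\|u\|$, so that $a^2-b^2=1$ by \eqref{det}. Taking total masses in the second identity of \eqref{up},
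\[
1\ge1-\int_0^z\phi=a(1-\|p\|)+b\|q_A\|\ge a(1-n_A).
\]
By \eqref{mass}, $1-n=(1-n_A)/(a+b)=(1-n_A)(a-\sqrt{a^2-1})$. This expression is decreasing in $a$, and $a\le1/(1-n_A)$. Therefore $1-n\ge1-\sqrt{1-(1-n_A)^2}$, as claimed.

\section{Proof of part (i) of Theorem \ref{main}}
\label{app:free}

Let $h$ satisfy \eqref{small}, and put $\epsilon=1-n_A-\|h\|$ and $\eta=\|h\|_\infty$. Any element of $\cS(\gamma)$ with tail $h$ has the form $\phi=f+h$, with $f$ in the closed set
\[
\cK=\{f\in L^1(0,A):\ 0\le f\le\chi\}.
\]
For every $f\in\cK$, the kernel $\phi=f+h$ belongs to $\cH$ and $\|\phi\|\le1-\epsilon$. Since $T_\phi f=0$, we have $w=f+x_f$, where $x_f=\sum_{k\ge0}T_\phi^kh\ge0$. So $\phi\in\cS(\gamma)$ if and only if $f$ is a fixed point of
\[
\Theta(f)=\chi-x_f1_{(0,A)} .
\]

\medskip\noindent
\textbf{A uniform estimate.} Let $\sigma\in L^1\cap L^\infty$, and let $x\in L^1$ solve $x=\sigma+T_\phi x$. We claim that
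\begin{equation}
\label{est}
\|x\|\le\frac{\|\sigma\|}\epsilon,\qquad \|x\|_\infty\le\frac{2c}\epsilon,\qquad\text{where } c=\|\sigma\|_\infty+\frac{\eta\|\sigma\|}\epsilon .
\end{equation}
The first bound holds because $T_\phi$ has norm at most $1-\epsilon$. Since $T_\phi=T_f+T_h$ and $\|T_hx\|_\infty\le\eta\|x\|$, we have $|x|\le c+T_f|x|$. As $f$ is supported in $[0,A]$, the second term of $T_f|x|$ vanishes on $(-\infty,0)$. Thus $x_-=|x|1_{(-\infty,0)}$ satisfies $x_-\le c+f\star x_-$, and iteration gives $x_-\le c/(1-\|f\|)$. In the same way, $|x|\le c/(1-\|f\|)$ on $(A,\infty)$. On $(0,A)$ it follows that $|x|\le c+2c\|f\|/(1-\|f\|)\le2c/\epsilon$. This proves \eqref{est}.

\medskip\noindent
\textbf{The fixed point.} With $\sigma=h$, \eqref{est} gives $\|x_f\|\le1/\epsilon$ and $\|x_f\|_\infty\le4\eta/\epsilon^2\le m$. Hence $\Theta$ maps $\cK$ into itself. For $f,f'\in\cK$ and $d=\|f-f'\|$, the difference $x=x_f-x_{f'}$ solves $x=\sigma+T_{f+h}x$ with $\sigma=T_{f-f'}x_{f'}$. Here $\|\sigma\|\le d/\epsilon$ and $\|\sigma\|_\infty\le8\eta d/\epsilon^2$. By \eqref{est} and \eqref{small},
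\[
\|\Theta(f)-\Theta(f')\|\le A\,\frac{18\eta d}{\epsilon^3}\le\frac9{10}\,mA\,d\le\frac9{10}\,d ,
\]
since $mA\le n_A<1$. So $\Theta$ has exactly one fixed point.

\medskip\noindent
\textbf{The range of the branching ratio.} The kernel $\phi$ just constructed satisfies
\[
n(\phi)=n_A+\|h\|-\int_0^Ax_f\ge1-\epsilon-\frac{4A\eta}{\epsilon^2}.
\]
Given $\epsilon\in(0,1-n_A)$, take $h$ equal to $\eta$ on a subinterval of $(A,\infty)$ of length $(1-n_A-\epsilon)/\eta$, and to $0$ elsewhere. Letting $\eta\to0$ and then $\epsilon\to0$ produces compactly supported $\phi\in\cS(\gamma)$ with $n(\phi)$ arbitrarily close to $1$. The kernels $\phi_r$, $r\ge A$, also belong to $\cS(\gamma)$, and by Corollary \ref{mono} their branching ratios fill $[n_A,n(\phi)]$.

\section{Proofs of Propositions \ref{row} and \ref{counter}}
\label{app:multi}

\noindent
\textbf{Proposition \ref{row}.} By \eqref{WD}, $X$ is bounded. All the terms obtained by expanding \eqref{C} are nonnegative. Hence $\Phi\le\Psi\le g$ entrywise on $(0,A)$, and $\Psi\star\Sigma\tilde\Psi^T$ is bounded near $0$. By lower semicontinuity it is finite at $0$, so $\Psi\in L^2$. Set
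\[
H=(\Phi-X)\star(\delta\Id+\Psi)=\Psi-X-X\star\Psi\in L^1\cap L^2 .
\]
Then $K=H\star\Sigma\tilde H^T$ is continuous, and $H(t)=\Phi(t)-X(t)+o(1)$ as $t\downarrow0$.

Let $Y=(\delta\Id-X)\star C$ and $M=Y\star(\delta\Id-\tilde X^T)$. Since $(\delta\Id-X)\star(\delta\Id+\Psi)=\delta\Id+H$, we have $M(t)=H(t)\Sigma+K(t)$ for $t>0$. On the other hand, $Y$ vanishes on $(0,A)$ by \eqref{WD}. So, for $0<t<A$,
\[
M(t)=-\int_A^{A+t}Y(s)\,X^T(s-t)\,ds ,
\]
which tends to $0$ as $t\downarrow0$. Comparing the diagonal entries of the two expressions,
\[
X^{ii}(t)=\phi^{ii}(t)+\frac1{\Lambda^i}\sum_j\Lambda^j\int_0^\infty H^{ij}(s)^2\,ds+o(1).
\]
As $\phi^{ii}\ge0$, the hypothesis forces row $i$ of $H$ to vanish. Then so does row $i$ of $\Phi-X=H\star(\delta\Id-\Phi)$.

\medskip\noindent
\textbf{Proposition \ref{counter}.} Choose rates $\Lambda^1,\Lambda^2>0$, a kernel $f\in\cH$ and an integrable $h\ge0$ on $(A,\infty)$. Set
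\[
\phi^{11}=\phi^{12}=0,\qquad \phi^{21}=\sqrt{\Lambda^2/\Lambda^1}\;h,\qquad \phi^{22}=f .
\]
The corresponding baselines are positive provided that
\begin{equation}
\label{base}
\|h\|<(1-\|f\|)\sqrt{\Lambda^2/\Lambda^1}.
\end{equation}
By \eqref{C}, $g^{11}=0$, the functions $g^{12}$ and $g^{21}$ vanish on $(-A,A)$, and
\begin{equation}
\label{g22}
\delta+g^{22}=(\delta+h\star\tilde h)\star(\delta+g_f).
\end{equation}
The $(2,2)$ entry of \eqref{WD} is then \eqref{W} with $\gamma=g^{22}$, and the other entries are solved by $0$. For (a) and (b) we take $f=0$, so that the spectral radius is $0$, and we take $\Lambda^1$ small enough for \eqref{base}.

(a) The univariate kernel $\phi(t)=\nu\beta e^{-\beta t}$, $0<\nu<1$, has $g_\phi$ equal to a positive multiple of $e^{-\kappa|t|}$, where $\kappa=(1-\nu)\beta$. Taking for $h$ a suitable multiple of $e^{-\kappa t}1_{(A,\infty)}$ gives $g^{22}=g_\phi$. Then $X=\mathrm{diag}(0,\phi_A)$ solves \eqref{WD}, and $\|\phi_A\|\ge\nu(1-e^{-\beta A})$ can be arbitrarily close to $1$.

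(b) Take $h=1_{(A,3A/2)}$. Then $g^{22}$ is positive on $(0,A/2)$ and vanishes on $(A/2,A)$. By Lemma \ref{lin}(b), a nonnegative solution $\chi$ of \eqref{W} would be a nonzero Hawkes kernel with this window. This is impossible, because $g_\chi\ge\sum_{k\ge1}(\chi\star\tilde\chi)^{\star k}$ is positive on all of $\R$.

(c) Let $\phi$ be the kernel of $N^2$, with $\phi\ge c>0$ on $(0,\ell)$. Let $u$, $v$ and $\alpha$ be associated with the auxiliary kernel $\eta1_{(0,A+\ell)}$. Then $u\neq0$ and $\tilde v$ is supported in $[0,\ell]$. By \eqref{walk}, both $\|u\|$ and $\|v\|_\infty$ are $O(\eta)$. Take
\[
h=u,\qquad f=\phi+\tilde v\star\phi-\tilde v,\qquad\text{so that}\quad\delta-f=\tilde\alpha\star(\delta-\phi).
\]
For small $\eta$ we have $f\ge0$ and $1-\|f\|\ge1-\|\phi\|$, and \eqref{base} holds with the given rates. By \eqref{det} and \eqref{g22},
\[
\delta+g^{22}=\alpha\star\tilde\alpha\star(\delta+g_f)=\delta+g_\phi .
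\]
The new process has the required window, and $\phi^{21}\neq0$.

\end{document}
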